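\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\indic}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cV}{\mathcal{V}_\epsilon}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{\Large\bfseries A Short Proof of the Central Limit Theorem for\\ Dimension Estimation in Random Connection Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intrinsic dimension of a data set can be read off from how the degrees in a neighbourhood graph grow when the connection radius is doubled.
In this paper we give a short proof of the theorem of Serra and Mandjes that the resulting estimator is asymptotically Gaussian.
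At a fixed radius it rests on the binomial law of one degree and on the triangle inequality, and no covariance between edges is computed.
One elementary second moment bound extends it to radii that vary with the sample size.
For such radii the original statement is not always true, and our argument proves it in exactly those models where it is.
\end{abstract}

\section{Introduction}

Data recorded with many coordinates often vary along only a few directions.
The number of these directions, the intrinsic dimension, governs how hard it is to store the data and to learn from them.
A classical way of measuring it is to count pairs of observations within distance $\epsilon$, and to see how the count grows with $\epsilon$; cf.~\citep{GP,Kegl}.
The estimator of \citet{SM} does this with the degrees of only $m$ out of $n$ observations, at the radii $\epsilon$ and $2\epsilon$.
Their main result, Theorem~2 of that paper, says that this estimator is asymptotically Gaussian when $m\to\infty$ and $m=o(n)$.

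Limit theory for such counts goes back to the projection method of \citet{Hoeffding}.
It was applied to dimension estimation in~\citep{DK,BBD}, and to shrinking radii in~\citep{JJ}.
\citet{Theiler} derived the two leading terms in the statistical error of correlation dimension estimates, and discussed the use of few reference points.
Counts over some of the pairs only are weighted U-statistics, for which see~\citep{SH,HQ}.

These methods do more than the problem at hand requires.
The proof in~\citep{SM} splits the edge count into blocks, establishes a joint limit for the two radii, computes the covariance between the two counts, and applies a bivariate delta method.
The projection method keeps track of the contribution of each of the $n$ observations.

In this paper we combine the two radii into a single statistic before taking limits, and replace each degree by its conditional mean.
For fixed $\epsilon$ this changes each normalised degree by $O_P(n^{-1/2})$, which is already negligible next to $m^{-1/2}$.
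The errors need not cancel, so their dependence is irrelevant, and the proof takes one paragraph.
For arbitrary $\epsilon=\epsilon_n$ a single inequality takes the place of this observation.
The only limit theorem that we quote is the central limit theorem for independent summands.

The argument also settles when the theorem is true.
For fixed $\epsilon$ it holds as stated, once a misprinted exponent is corrected.
For $\epsilon\to0$ it can fail, even for Gaussian data.
We identify two conditions that, under the original hypotheses, are together necessary and sufficient.

The paper is arranged in the following way.
Section~\ref{sec:model} sets up the model.
Section~\ref{sec:estimator} describes the estimator and gives the argument for a fixed radius.
Section~\ref{sec:inequality} has the inequality, and Section~\ref{sec:main} has the main result and a comparison with earlier proofs.
Section~\ref{sec:examples} contains two examples with $\epsilon\to0$, and Section~\ref{sec:discussion} concludes.
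Both theorems are proved in the Appendix.

\section{Sampling, Model, and Notation}\label{sec:model}

Let $X,Y,X_1,\dots,X_n$ be independent points of $\mathbb{R}^D$ with distribution $F$, and let $r$ be a measurable metric.
The radius $\epsilon>0$ and the integer $m=m_n\le n$ may depend on $n$, and all limits are for $n\to\infty$.
The degree of vertex $i$ and the local connection probability are
\[
B_{\epsilon,i}=\sum_{j\neq i}\indic_{\{r(X_i,X_j)\le\epsilon\}},
\qquad\hbox{and}\qquad
p_\epsilon(x)=\Prob\{r(x,X)\le\epsilon\}.
\]
As in~\citep{SM} we write
\[
p_{\epsilon,1}=\E p_\epsilon(X),\qquad
p_{\epsilon,2}=\E\{p_\epsilon(X)^2\},\qquad
p_{\epsilon,2\epsilon,2}=\E\{p_\epsilon(X)\,p_{2\epsilon}(X)\}.
\]
We abbreviate $p=p_{\epsilon,1}$ and $q=p_{2\epsilon,1}$, and take $p>0$.
Note that $q\ge p$.
The relative variance of the connection probability is $\cW_\epsilon=(p_{\epsilon,2}-p_{\epsilon,1}^2)/p_{\epsilon,1}^2$.
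Finally, define
\begin{equation}\label{def:h}
h_\epsilon(x)=\frac{p_{2\epsilon}(x)}{q}-\frac{p_\epsilon(x)}{p},
\qquad
\cV=\frac{p^2\,p_{2\epsilon,2}-2pq\,p_{\epsilon,2\epsilon,2}+q^2\,p_{\epsilon,2}}{p^2q^2}.
\end{equation}
Then $h_\epsilon(X)$ has mean zero and, by expanding the square, variance $\cV$.
We take $\cV>0$ throughout, since the theorem divides by it.

\section{Estimation of the Intrinsic Dimension}\label{sec:estimator}

Given a function $g_\epsilon$, the canonical choice being $g_\epsilon(t)=2^t$, the estimator $\hat d_n$ of the intrinsic dimension $d$ solves
\begin{equation}\label{def:estimator}
g_\epsilon\big(\hat d_n\big)=\frac{\hat q}{\hat p},
\qquad\hbox{where}\qquad
\hat p=\frac1m\sum_{i=1}^m\frac{B_{\epsilon,i}}{n-1},\qquad
\hat q=\frac1m\sum_{i=1}^m\frac{B_{2\epsilon,i}}{n-1}.
\end{equation}
Serra and Mandjes ask that $g_\epsilon$ have a derivative which is continuous and non-zero at $d$.
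If $g_\epsilon$ changes with $n$, we understand this to hold uniformly in $n$:
\begin{equation}\label{eq:G}
g_\epsilon(d)=O(1),\qquad |g_\epsilon'(d)|\asymp1,\qquad
\lim_{\eta\downarrow0}\,\limsup_{n\to\infty}\sup_{|t-d|\le\eta}|g_\epsilon'(t)-g_\epsilon'(d)|=0. \tag{G}
\end{equation}
(Without some uniformity one could double $g_\epsilon'(d)$ by altering $g_\epsilon$ on an interval too short to matter for $\hat d_n$.)
By~\eqref{eq:G} there is a fixed open interval around $d$ on which $g_\epsilon$ is injective for all large $n$; for $2^t$ we take the whole line.
As in the original proof, $\hat d_n$ is the solution in such an interval.
If there is none, we set $\hat d_n=\infty$.

The two radii are combined through the identity
\begin{equation}\label{eq:ratio}
\frac{\hat q}{\hat p}-\frac qp=\frac{q}{\hat p}\cdot T_n,
\qquad\hbox{where}\qquad
T_n=\frac{\hat q}{q}-\frac{\hat p}{p}.
\end{equation}
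This is the usual treatment of ratio estimators in survey sampling; cf.~\citep[Chapter~6]{Cochran}.

Here is the entire argument when $\epsilon$ and $g_\epsilon$ do not depend on $n$.
Let $m\to\infty$ and $m=o(n)$, and let $q/p=g_\epsilon(d)$, which is what the bias condition~\eqref{eq:B} below says in this case.
Given $X_i$, the degree $B_{\epsilon,i}$ is $\mathrm{Bin}\{n-1,p_\epsilon(X_i)\}$, so that
\[
\E\Big|\frac{B_{\epsilon,i}}{n-1}-p_\epsilon(X_i)\Big|\le(n-1)^{-1/2},
\]
and likewise for $2\epsilon$.
Averaging over $i$ and using the triangle inequality,
\[
\hat p=\frac1m\sum_{i=1}^m p_\epsilon(X_i)+O_P(n^{-1/2}),
\qquad
T_n=\frac1m\sum_{i=1}^m h_\epsilon(X_i)+O_P(n^{-1/2}).
\]
Hence $\hat p\to p$ in probability, and $m^{1/2}T_n\stackrel{d}{\to}N(0,\cV)$ by the classical central limit theorem.
By~\eqref{eq:ratio}, $m^{1/2}\{\hat q/\hat p-g_\epsilon(d)\}\stackrel{d}{\to}N\{0,g_\epsilon(d)^2\,\cV\}$.
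The local inverse of $g_\epsilon$ has derivative $1/g_\epsilon'(d)$ at $g_\epsilon(d)$, and therefore
\[
m^{1/2}\big(\hat d_n-d\big)\stackrel{d}{\longrightarrow}N\big[0,\ \{g_\epsilon(d)/g_\epsilon'(d)\}^{2}\,\cV\big].
\]
This is the theorem for a fixed radius.
Next we prepare for the general case.

\section{Estimates of the Connection Probability and their Approximation}\label{sec:inequality}

When $\epsilon\to0$ the mean degree may be smaller than $m$, and then the triangle inequality is too crude.
The following bound replaces it.

\begin{theorem}\label{theo:inequality}
Let $n\ge2$ and $1\le m\le n$.
Let $k$ be a bounded, measurable, symmetric function, and put $h(x)=\E k(x,X)$.
Then
\[
\E\Bigg[\bigg\{\frac1{m(n-1)}\sum_{i=1}^m\sum_{j\neq i}k(X_i,X_j)-\frac1m\sum_{i=1}^m h(X_i)\bigg\}^2\Bigg]
\le\frac{2\,\E\{k(X,Y)^2\}+m\,\Var h(X)}{m(n-1)}.
\]
\end{theorem}

We prove this in the Appendix.
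Both $\hat p$ and $T_n$ are double averages of this form.
No limit distribution for $\hat p$ or $\hat q$ will be needed.

\section{Asymptotics of Estimates for the Intrinsic Dimension}\label{sec:main}

We first recall the statement of~\citep[Theorem~2]{SM}.
Besides $m\to\infty$, $m=o(n)$, and the smoothness of $g_\epsilon$, it assumes that
\begin{gather}
\cW_\epsilon+\cW_{2\epsilon}=O(1),\label{eq:R}\tag{R}\\
q=p\cdot g_\epsilon(d+b_n),\quad\hbox{with}\quad b_n=o(m^{-1/2}),\label{eq:B}\tag{B}\\
p\cdot(1-q)=o\big\{n\,(p_{\epsilon,2\epsilon,2}-pq)\big\}.\label{eq:C}\tag{C}
\end{gather}
Condition~\eqref{eq:R} is the requirement that $\hat p/p$ and $\hat q/q$ converge at rate $m^{-1/2}$, their asymptotic variances in that paper being $\cW_\epsilon/m$ and $\cW_{2\epsilon}/m$.
(These are also assumed to be positive, which we do not need.)
The conclusion is
\begin{equation}\label{eq:CLT}
S_{n,\epsilon}^{-1/2}\cdot\big\{\hat d_n-d\big\}\stackrel{d}{\longrightarrow}N(0,1),
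\qquad\hbox{where}\qquad
S_{n,\epsilon}=\left\{\frac{\partial\log g_\epsilon(d)}{\partial d}\right\}^{-2}\cdot\frac{\cV}{m}.
\end{equation}
The exponent $-2$ is misprinted as $2$ in their statement, and appears correctly in their proof.
To describe when~\eqref{eq:CLT} holds we use Lindeberg's condition,
\begin{equation}\label{eq:L}
\cV^{-1}\,\E\big[h_\epsilon(X)^2\,\indic_{\{h_\epsilon(X)^2>\eta\, m\cV\}}\big]\longrightarrow0,\qquad\hbox{for every }\eta>0. \tag{L}
\end{equation}

\begin{theorem}\label{theo:main}
Let $m\to\infty$ and $m=o(n)$.
Assume~\eqref{eq:G}, and that $q=p\cdot g_\epsilon(d+b_n)$ with $b_n\to0$.
\begin{enumerate}
\item[(i)] If $\epsilon$ is fixed, then~\eqref{eq:B} implies~\eqref{eq:CLT}.
\item[(ii)] Let $\epsilon=\epsilon_n$ be arbitrary, and assume~\eqref{eq:R}, \eqref{eq:B}, and~\eqref{eq:C}.
If $\liminf\cV>0$ and~\eqref{eq:L} holds, then~\eqref{eq:CLT} holds.
If either of these two conditions fails, then~\eqref{eq:CLT} fails for $g_\epsilon$, or for a translate of $g_\epsilon$ that also satisfies~\eqref{eq:G} and~\eqref{eq:B}.
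\item[(iii)] More generally, \eqref{eq:CLT} is equivalent to~\eqref{eq:L} whenever
\begin{equation}\label{eq:A}
\cW_\epsilon+\cW_{2\epsilon}=o(m),\qquad np\,\cV\to\infty,\qquad b_n=o\big\{(\cV/m)^{1/2}\big\}. \tag{A}
\end{equation}
\end{enumerate}
\end{theorem}

In the Appendix we prove (iii), from which the other parts follow in a few lines.
The original theorem is asserted for every admissible $g_\epsilon$, so part (ii) proves it for every choice of $F$, $r$, $\epsilon_n$, and $m_n$ for which it is true.
Part (iii) also allows $\cV\to0$ and $\cW_\epsilon\to\infty$.

\begin{remark}
In~\citep{SM} the estimator $\hat p$ is also written as a sum over the pairs with $i\le m$ and $j>i$.
For $m<n$ this is a different statistic, but Theorem~\ref{theo:main} covers it too.
The normalisation cancels in $\hat q/\hat p$, so we may divide by the number of such pairs, $N\sim mn$.
The proof of Theorem~\ref{theo:inequality} applies to these pairs with $N$ in place of $m(n-1)$, and with weight $(n-i)/N$ on $h(X_i)$.
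These weights sum to one and equal $\{1+o(1)\}/m$ uniformly in $i$.
Replacing them by $1/m$ thus costs $o\{\Var h(X)/m\}$ in mean square, which is negligible in both uses of Theorem~\ref{theo:inequality}.
\end{remark}

\begin{remark}\label{rem:large_m}
If $m$ is comparable to $n$, a case outside the original theorem, one does need the full projection of \citet{Hoeffding}.
Let $k$ be the kernel~\eqref{def:k} of $T_n$.
The variables $k(X_i,X_j)-h_\epsilon(X_i)-h_\epsilon(X_j)$ have second moment at most $1/p$, and are orthogonal for distinct unordered pairs.
So under~\eqref{eq:A},
\[
T_n=\sum_{i=1}^n w_i\,h_\epsilon(X_i)+o_P\big\{(\cV/m)^{1/2}\big\},
\qquad
w_i=\frac{m+(n-2)\indic_{\{i\le m\}}}{m(n-1)}.
\]
Here $w_i\le2/m$ and $m\sum_iw_i^2=1+3m/n+o(1)$, so~\eqref{eq:L} implies Lindeberg's condition for this sum.
The proof of (iii) uses $m=o(n)$ only to approximate $T_n$.
Hence, for any $m\le n$ with $m\to\infty$, conditions~\eqref{eq:G}, \eqref{eq:A}, and~\eqref{eq:L} give~\eqref{eq:CLT} with $\cV$ replaced by $(1+3m/n)\cV$.
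This corrects the general variance formula in the appendix of~\citep{SM}, where that factor multiplies only the covariance term.
\end{remark}

The closest earlier argument is the part of the appendix of~\citep{SM} that treats $m=o(n)$; their martingale argument serves larger $m$.
The leading term $\sum_{i\le m}p_\epsilon(X_i)$ already appears there.
What we remove is the separate treatment of edges among the first $m$ vertices, the limit theorem at each radius, the Cram\'er--Wold device, and the covariance between the two counts.
The formula for $\cV$, which is there the outcome of the delta method, is here just the variance of one summand.

Another route is to view $\hat p$ and $\hat q$ as weighted U-statistics.
Theorem~2.1 of \citet{HQ} allows weights and kernels that depend on $n$, under fourth moment conditions.
Its proof uses Hoeffding's decomposition, which here gives the sum of $n$ unequally weighted terms in Remark~\ref{rem:large_m} and a degenerate remainder.
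Our conditioning is a one-sided form of the same idea, and the two terms in Theorem~\ref{theo:inequality} are of the kind found in~\citep{Hoeffding,Theiler}.
Conditioning on one side only leaves $m$ identically distributed terms and no weights to compute.
For fixed $\epsilon$ it also dispenses with the orthogonality of the remainder.

\section{Role of $\epsilon$ in the Result}\label{sec:examples}

We now show that, when $\epsilon\to0$, each of the two conditions in Theorem~\ref{theo:main}(ii) can fail while all the original hypotheses hold.
These examples play no part in the proofs.
In both we take $d=1$, $g_\epsilon(t)=2^t$, and $m=\lceil\log n\rceil$.

\subsection{Vanishing Variance}\label{sec:gaussian}

Let $F$ be the standard Gaussian distribution on the line, with density $\phi$, and let $r(x,y)=|x-y|$.
By Taylor's theorem, $p_\epsilon(x)=2\epsilon\{\phi(x)+\epsilon^2\phi''(x)/6+O(\epsilon^4)\}$ uniformly in $x$, whence
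\[
p=\pi^{-1/2}\epsilon\,\{1-\epsilon^2/12+O(\epsilon^4)\},
\qquad
h_\epsilon(x)=\pi^{1/2}\epsilon^2(x^2-1/2)\,\phi(x)+O(\epsilon^4).
\]
Moreover, $\cW_\epsilon$, $\cW_{2\epsilon}$, and $p_{\epsilon,2\epsilon,2}/(pq)-1$ all converge to $2/\sqrt3-1>0$.
Take $\epsilon=n^{-1/2}$.
Then~\eqref{eq:R} and~\eqref{eq:C} hold, and so does~\eqref{eq:B}, with $b_n=O(\epsilon^2)$.
We have $\cV\asymp\epsilon^4$, and~\eqref{eq:L} holds because $h_\epsilon^2/\cV$ is uniformly bounded.

However, $\hat q/\hat p$ is a ratio of integers whose denominator has mean $O(n^{1/2}\log n)$, and so is at most $n^{2/3}$ with probability tending to one.
Such a ratio either equals $2$ or differs from $2$ by at least $n^{-2/3}$.
Since $S_{n,\epsilon}^{1/2}=o(1/n)$, we get $\Prob\{0<|\hat d_n-1|<S_{n,\epsilon}^{1/2}\}\to0$, so~\eqref{eq:CLT} fails.

On the other hand, if $\epsilon\to0$ with $n\epsilon^5\to\infty$, then Theorem~\ref{theo:main}(iii) gives~\eqref{eq:CLT} for any $g_\epsilon$ that satisfies~\eqref{eq:G} and has $b_n=0$.

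\subsection{Rare Clusters}

Consider the plane with the maximum metric, and let $\delta_j=8^{-2^j}$ for $j\ge1$, so that $\delta_{j+1}=\delta_j^2$.
Let $F$ spread mass $\delta_j^{2/3}$ uniformly over the square $Q_j=(2j,2)+[-\delta_j,\delta_j]^2$, and let the remaining mass $w\in(0,1)$ be standard Gaussian on the horizontal axis.
For large $n$ take $\epsilon=\delta_J$, where $J$ is the last index with $\delta_J\ge n^{-1/2}$.
Then $n^{-1/2}\le\epsilon<n^{-1/4}$.

On $Q_j$ we have $p_{2\epsilon}(x)\le4\epsilon^2\delta_j^{-4/3}\le4\epsilon^{4/3}$ if $j<J$, and $p_{2\epsilon}(x)\le\delta_j^{2/3}\le\epsilon^{4/3}$ if $j>J$.
On $Q_J$ we have $p_{2\epsilon}(x)=\epsilon^{2/3}$.
Adding the contribution of the axis from Section~\ref{sec:gaussian}, and writing $c=w^2\pi^{-1/2}$,
\[
p=c\epsilon\,\{1+O(\epsilon^{1/3})\},\qquad
q=2c\epsilon\,\{1+O(\epsilon^{1/3})\},\qquad
p_{\epsilon,2}\le p_{2\epsilon,2}=O(\epsilon^2).
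\]
This gives~\eqref{eq:B} and~\eqref{eq:R}.
The axis alone gives $\liminf p_{\epsilon,2\epsilon,2}/(pq)\ge2/(\sqrt3\,w)>1$, and hence~\eqref{eq:C}.

Let $Q$ be the square concentric with $Q_J$ and one fifth as wide, which has mass $\epsilon^{2/3}/25$.
On $Q$ we have $p_\epsilon(x)\ge0.81\,\epsilon^{2/3}$, so that $h_\epsilon(x)\le-\epsilon^{-1/3}/(4c)$ for large $n$.
Thus $Q$ contributes at least $1/(400c^2)$ to $\cV$, and together with~\eqref{eq:R} this gives $\cV\asymp1$.
Since $m=o(\epsilon^{-2/3})$, condition~\eqref{eq:L} fails.
As~\eqref{eq:A} holds, Theorem~\ref{theo:main}(iii) shows that~\eqref{eq:CLT} fails too.

\section{Discussion}\label{sec:discussion}

Under~\eqref{eq:A}, and when only $m=o(n)$ degrees are used, the error of the estimator is to first order a multiple of the average of $h_\epsilon(X_1),\dots,h_\epsilon(X_m)$.
The other observations serve only to evaluate $h_\epsilon$ at these $m$ points.
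This accounts for the Gaussian limit and for its variance.
It also accounts for the two ways in which the limit can break down when $\epsilon\to0$: the function $h_\epsilon$ may become too small to dominate the bias and the counting error, or its variance may come from a region that the $m$ points do not visit.

\appendix
\section*{Appendix}

We use the Lindeberg--Feller theorem in the following form; cf.~\citep[Theorem~5.12]{Kallenberg}.
For each $n$, let $\xi_{n,i}$ be finitely many independent, centred variables with $\sum_i\E\xi_{n,i}^2=1$, and suppose that $\max_i\E\xi_{n,i}^2\to0$.
Then $\sum_i\xi_{n,i}\stackrel{d}{\to}N(0,1)$ if, and only if, $\sum_i\E[\xi_{n,i}^2\indic_{\{\xi_{n,i}^2>\eta\}}]\to0$ for every $\eta>0$.

\paragraph{Proof of Theorem~\ref{theo:inequality}:}
The difference in braces is the average of the $m(n-1)$ variables $e_{ij}=k(X_i,X_j)-h(X_i)$, with $i\le m$ and $j\neq i$.
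Integrating $e_{ij}$ over $X_j$ gives zero.
Hence $\E e_{ij}^2\le\E\{k(X,Y)^2\}$, and $\E e_{ij}e_{i'j'}=0$ unless $j'=j$ or $(i',j')=(j,i)$.
Fix $(i,j)$.
The choices $(i',j')=(i,j)$ and $(j,i)$ contribute at most $\E\{k(X,Y)^2\}$ each.
The choices $(i',j)$ with $i'\neq i$, of which there are fewer than $m$, contribute $\Var h(X)$ each, because given $X_j$ the two factors are independent with mean $h(X_j)-\E h(X)$.
Sum over $(i,j)$ and divide by $m^2(n-1)^2$.
\hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{theo:main}:}
We begin with (iii).
Put
\[
s=(\cV/m)^{1/2},\qquad\hbox{and}\qquad Z_n=(m\cV)^{-1/2}\sum_{i=1}^m h_\epsilon(X_i).
\]
Since $\cV\le2(\cW_\epsilon+\cW_{2\epsilon})$, condition~\eqref{eq:A} gives $s\to0$ and $mnp\to\infty$.

Apply Theorem~\ref{theo:inequality} to $k(x,y)=\indic_{\{r(x,y)\le\epsilon\}}/p$.
The bound is $2/\{m(n-1)p\}+\cW_\epsilon/(n-1)\to0$, and the average of the $p_\epsilon(X_i)/p$ has mean one and variance $\cW_\epsilon/m\to0$.
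Hence $\hat p/p\to1$ in probability.
Now apply it to
\begin{equation}\label{def:k}
k(x,y)=\frac{\indic_{\{r(x,y)\le2\epsilon\}}}{q}-\frac{\indic_{\{r(x,y)\le\epsilon\}}}{p},
\end{equation}
for which the double average is $T_n$, $h=h_\epsilon$, and $\E\{k(X,Y)^2\}=1/p-1/q$.
This gives
\begin{equation}\label{eq:linear}
\E\big\{(T_n/s-Z_n)^2\big\}\le\frac{2}{(n-1)\,p\,\cV}+\frac{m}{n-1}\longrightarrow0.
\end{equation}

By~\eqref{eq:G} we have $1\le q/p=g_\epsilon(d+b_n)=g_\epsilon(d)+o(1)$.
So by~\eqref{eq:ratio} the equation for $\hat d_n$ reads
\[
g_\epsilon\big(\hat d_n\big)-g_\epsilon(d+b_n)=\frac{q}{\hat p}\cdot T_n=g_\epsilon(d)\,\{1+o_P(1)\}\,T_n.
\]
The right-hand side is $O_P(s)=o_P(1)$, and $|g_\epsilon'|$ is bounded away from zero on a fixed interval around $d$ for large $n$.
Thus the solution exists with probability tending to one, and $\hat d_n\to d$ in probability.
By the mean value theorem and~\eqref{eq:G}, the left-hand side equals $g_\epsilon'(d)\{1+o_P(1)\}(\hat d_n-d-b_n)$.
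Using~\eqref{eq:linear}, $\E Z_n^2=1$, and $b_n=o(s)$, we obtain
\[
\frac{g_\epsilon'(d)}{g_\epsilon(d)}\cdot\frac{\hat d_n-d}{s}=Z_n+o_P(1).
\]
Up to a deterministic sign, the left-hand side is the variable in~\eqref{eq:CLT}.
By the Lindeberg--Feller theorem, $Z_n\stackrel{d}{\to}N(0,1)$ if, and only if, \eqref{eq:L} holds.
This proves (iii).

For fixed $\epsilon$, condition~\eqref{eq:A} reduces to~\eqref{eq:B}, and~\eqref{eq:L} holds because $h_\epsilon$ is bounded.
This proves (i).

For (ii), the Cauchy--Schwarz inequality and~\eqref{eq:R} give $|p_{\epsilon,2\epsilon,2}-pq|\le pq\,(\cW_\epsilon\cW_{2\epsilon})^{1/2}=O(pq)$.
Then~\eqref{eq:C} gives $1/q=1+o(n)$, and since $q/p$ is bounded, $np\to\infty$.
If $\liminf\cV>0$, it follows that~\eqref{eq:A} holds, so~\eqref{eq:CLT} is equivalent to~\eqref{eq:L}.

Suppose instead that $\cV\to0$ along a subsequence, and that~\eqref{eq:CLT} holds for $g_\epsilon$.
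Let $a_n=S_{n,\epsilon}^{1/2}$ on the subsequence and $a_n=0$ elsewhere, so that $a_n=o(m^{-1/2})$.
The translate $g_\epsilon(\cdot-a_n)$ satisfies~\eqref{eq:G} and~\eqref{eq:B}, and has the same $S_{n,\epsilon}$ up to a factor $1+o(1)$.
Its estimator equals $\hat d_n+a_n$ with probability tending to one.
Along the subsequence its limit in~\eqref{eq:CLT} is therefore $N(1,1)$, so~\eqref{eq:CLT} fails for the translate.
\hfill$\blacksquare$

\end{document}
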